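# A Fine-Grained Bias-Variance Decomposition for Proper Scores with Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Gruber and Buettner (2023) split the expected loss of a strictly proper score into noise, bias, and a single variance term. We refine their theorem for predictions that depend on several independent sources of randomness. The variance is split into nonnegative terms, one for each set of sources, and these terms determine the gain of every ensembling step up to a factor. We find the best possible factor for every strictly proper score and every model class. It is the condition number of the conjugate entropy relative to the best quadratic form. An explicit decomposition attains this value whenever it is finite, and no choice of terms guarantees less. The result needs no differentiability, and the factor does not depend on the number of sources. For the log-likelihood with $k$ classes and logits that differ by at most $L$, it equals $((k-1)e^L+1)^2/(k(2e^L+k-2))$.

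## 1 INTRODUCTION

A trained model is random for several reasons, among them the training inputs, the label noise, and the initialization. An ensemble averages over some of these sources and keeps the others fixed. To choose an ensemble, one therefore needs to know how the variance is shared between the sources and their interactions.

For the squared error, the analysis of variance answers this question exactly (Adlam and Pennington, 2020). For a general strictly proper score, Gruber and Buettner (2023, Theorem 3.2) identify the total variance as a Bregman Information. Their law of total variance splits it along one chosen order of the sources. The order-free splitting by inclusion-exclusion is of limited use, because its terms can be negative already for binary classification.

This leaves the question of how accurately nonnegative terms can describe all ensembles at once. We determine the answer exactly. Our **contributions** are as follows:

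- In Section 3.2, we give a decomposition into noise, bias, and nonnegative interaction terms. We prove that its worst-case distortion is the smallest possible (Theorem 3.4). The construction is a comparison with the classical analysis of variance. The main work is the matching lower bound.
- In Sections 3.3 and 3.4, we compute the optimal distortion for exponential families and for the classification log-likelihood.
- In Section 3.5, we derive two-sided bounds for finite ensembles.

## 2 BACKGROUND

We first recall the decomposition for proper scores. We then introduce ensembles over several sources and review related results.

### 2.1 Proper Scores and Bregman Information

Let $\mathcal P$ be a convex set of distributions on a measurable space. Let $\mathcal L(\mathcal P)$ be the space of functions integrable under all of them, and write $z\cdot P=\int z\,dP$. A score $S\colon\mathcal P\to\mathcal L(\mathcal P)$ is **strictly proper** if $S(P)\cdot Q<S(Q)\cdot Q$ for $P\ne Q$ (Gneiting and Raftery, 2007). Its negative entropy is $G(P)=S(P)\cdot P$. We denote the convex conjugate by
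$$\phi(z)=G^*(z)=\sup_{P\in\mathcal P}\,\big(z\cdot P-G(P)\big).$$
It satisfies $\phi(S(P))=0$ and $\phi(z+c)=\phi(z)+c$ for constants $c$. The **Bregman Information** of a random $Z$ is $\mathbb B_\phi[Z]=\mathbb E\phi(Z)-\phi(\mathbb EZ)$ (Banerjee et al., 2005).

Let $\hat f$ be a random prediction independent of the target $Y\sim Q\in\mathcal P$. Put $Z=S(\hat f)$ and $\bar z=\mathbb EZ$. The theorem of Gruber and Buettner reads
$$\mathbb E[-S(\hat f)(Y)]=-G(Q)+d_{G^*,S^{-1}}(S(Q),\bar z)+\mathbb B_\phi[Z],\tag{1}$$
where the bias is $d_{G^*,S^{-1}}(S(Q),\bar z)=\phi(\bar z)+G(Q)-\bar z\cdot Q$.

### 2.2 Sources of Randomness and Ensembles

Fix a nonempty **model class** $\mathcal Q\subseteq\mathcal P$, and set
$$K=\operatorname{co}S(\mathcal Q)+\mathbb R,\qquad V=\operatorname{span}(K-K).$$
Here $\operatorname{co}$ is the convex hull and $\mathbb R$ stands for the constant functions. The function $\phi$ is finite on $K$.

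We consider predictions $\hat f=f(X_1,\dots,X_n)\in\mathcal Q$ with independent **sources** $X_i$, jointly independent of $Y$. A prediction is **admissible** if $Z$ is an integrable random vector in some finite-dimensional subspace of $\mathcal L(\mathcal P)$. The subspace may depend on the prediction, so $V$ may be infinite-dimensional. Remark 3.5 weakens this assumption. A prediction is **finite** if each source takes finitely many values.

For $A\subseteq[n]=\{1,\dots,n\}$, the ensemble $Z_A=\mathbb E[Z\mid X_A]$ keeps the sources in $A$ and averages over the rest. We use this subscript for conditional expectations of other variables too.

An element $z\in K$ is evaluated by the Fenchel-Young loss $\phi(z)-z(y)$ (Blondel et al., 2020). If $z=S(P)+c$, this is $-S(P)(y)$. Thus $Z_A$ represents the quasi-arithmetic pool of Neyman and Roughgarden (2021) whenever that pool exists. For the classification log-likelihood, it is the logit average.

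The expected loss of $Z_A$ is $\mathbb E\phi(Z_A)-\bar z\cdot Q$. It has the same noise and bias as (1), and its variance term is
$$v(A)=\mathbb B_\phi[Z_A].$$
For $A\subseteq A'$, the **gain** $v(A')-v(A)$ is the loss removed by also averaging over $A'\setminus A$.

The Hoeffding components of $Z$ are $Z^B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}Z_A$. If $q$ is a positive semidefinite quadratic form with $\mathbb Eq(Z-\bar z)<\infty$, their orthogonality gives
$$\mathbb Eq(Z_A-\bar z)=\sum_{\emptyset\ne B\subseteq A}\mathbb Eq(Z^B)\tag{2}$$
(Hoeffding, 1948; Efron and Stein, 1981; Sobol', 1993).

### 2.3 Other Decompositions

Pfau (2025) derives the three-term decomposition for Bregman divergences. Heskes (2025) characterizes the continuous losses that have such a decomposition. The laws of total variance of Adlam et al. (2022) and Gruber and Buettner (2023) separate sources in a prescribed order.

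Exact order-free decompositions are available for the squared error (Adlam and Pennington, 2020) and for kernel distances (Da Veiga, 2021). For a scalar convex function $\phi$, nonnegative pair interactions are governed by concavity of $1/\phi''$ (Latała and Oleszkiewicz, 2000). Wolff (2007) shows that nonnegativity at the next order forces $\phi$ to be quadratic; see also Deslandes and Houdré (2024).

Beyond the quadratic case, Fissler and Pesenti (2022) truncate negative interactions at zero. Shapley values offer another route to nonnegative attributions (Owen, 2014; Ay et al., 2020). To our knowledge, the best accuracy that nonnegative terms can achieve has not been determined for any non-quadratic score.

## 3 A FINE-GRAINED BIAS-VARIANCE DECOMPOSITION

This section states the main result and its special cases. The proofs are in Appendix B.

### 3.1 Distortion and Condition Number

**Definition 3.1.** A **fine-grained decomposition** of a prediction is a family of numbers $W_B\ge0$, $\emptyset\ne B\subseteq[n]$, with sum $\mathbb B_\phi[Z]$. Write $w(A)=\sum_{\emptyset\ne B\subseteq A}W_B$. The decomposition has **distortion at most** $D\ge1$ if there is $s>0$ such that
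$$s\,\big(w(A')-w(A)\big)\le v(A')-v(A)\le Ds\,\big(w(A')-w(A)\big)\quad\text{for all }A\subseteq A'.\tag{3}$$

If the variance is positive, taking $A=\emptyset$ and $A'=[n]$ shows that $1/D\le s\le1$. Every gain is then predicted within a factor $D$. The case $D=1$ means $v=w$, which is the subset-sum relation of Adlam and Pennington (2020).

We measure the curvature of $\phi$ by second differences,
$$J(z,h)=\phi(z+h)+\phi(z-h)-2\phi(z).$$

**Definition 3.2.** A **$D$-reference form** is a positive semidefinite quadratic form $q$ on $V$ such that
$$2q(h)\le J(z,h)\le 2Dq(h)\qquad\text{whenever }z\pm h\in K.\tag{4}$$
The **condition number** $\kappa=\kappa(S,\mathcal Q)\in[1,\infty]$ is the infimum of all $D\ge1$ for which a $D$-reference form exists.

The infimum is attained when it is finite (Appendix B.1).

Definition 3.1 allows the terms to be chosen separately for each prediction, by any method. The following lemma shows that accurate choices nevertheless force a single quadratic form to exist.

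**Lemma 3.3.** *If every finite prediction in $\mathcal Q$ has a fine-grained decomposition with distortion at most $D$, then a $D$-reference form exists.*

### 3.2 An Optimal Decomposition for Proper Scores

**Theorem 3.4.** *Let $S$ be strictly proper, and let $\kappa=\kappa(S,\mathcal Q)$.*

*(i) Suppose that $\kappa<\infty$, and let $q$ be a $\kappa$-reference form. For every admissible prediction in $\mathcal Q$ and every target $Y\sim Q$,*
$$\underbrace{\mathbb E[-S(\hat f)(Y)]}_{\text{Error}}=\underbrace{-G(Q)}_{\text{Noise}}+\underbrace{d_{G^*,S^{-1}}(S(Q),\bar z)}_{\text{Bias}}+\sum_{\emptyset\ne B\subseteq[n]}\underbrace{W_B}_{\text{Variance due to }B},$$
*where*
$$W_B=\frac{\mathbb Eq(Z^B)}{\mathbb Eq(Z-\bar z)}\;\mathbb B_\phi[Z]\ge0,\tag{5}$$
*with $0/0=0$. This decomposition has distortion at most $\kappa$.*

*(ii) For every $D$ with $1\le D<\kappa$, where $\kappa=\infty$ is allowed, some finite prediction in $\mathcal Q$ has no fine-grained decomposition with distortion at most $D$.*

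For $n=1$, the identity is (1). The terms (5) do not depend on the target or on an order of the sources. They vanish when the corresponding Hoeffding component vanishes, and they add up when sources are merged. Part (ii) shows that giving up these properties cannot improve the guarantee.

In particular, exact decompositions exist for all admissible predictions if and only if $\phi$ is a quadratic form plus an affine function on $K$. This endpoint corresponds to the scalar result of Wolff (2007).

**Remark 3.5.** Admissibility can be replaced by convergence of finite ensembles. Let $Z_A^{(N)}$ be the average of $Z$ over all combinations of $N$ independent copies of each source outside $A$. Suppose that the expectations involved exist and that $\mathbb E\phi(Z_A^{(N)})\to\mathbb E\phi(Z_A)$ for every $A$. If $\kappa<\infty$, a decomposition with distortion at most $\kappa$ still exists.

### 3.3 The Case of Exponential Families

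For exponential families, the optimal distortion is the worst-case condition number of the Fisher information after the best linear change of parameters.

**Proposition 3.6.** *Let $S$ be the log score. Let $\mathcal Q=\{p_\theta:\theta\in\Theta_0\}\subseteq\mathcal P$ belong to a minimal exponential family with log-partition $\Lambda$. Assume that $\Theta_0$ is convex, has nonempty interior, and lies in the interior of the natural parameter space. Then*
$$\kappa=\inf\{D\ge1:\text{ some }M\succeq0\text{ satisfies }M\preceq\nabla^2\Lambda(\theta)\preceq DM\text{ for all }\theta\in\Theta_0\}.$$
*For a single parameter, $\kappa=\sup_{\Theta_0}\Lambda''/\inf_{\Theta_0}\Lambda''$.*

Normal distributions with known variance give $\kappa=1$. Poisson distributions with means in $[a,b]\subset(0,\infty)$ give $\kappa=b/a$.

### 3.4 The Classification Log-Likelihood

For $k$ classes, $\phi$ is the function $\operatorname{LSE}(z)=\ln\sum_ie^{z_i}$.

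**Corollary 3.7.** *Let $S$ be the log score on the open simplex with $k\ge2$ classes. Let $\mathcal Q$ consist of the softmax outputs of all logits with $\max_iz_i-\min_iz_i\le L$, where $L>0$. Then*
$$\kappa=\frac{\big((k-1)e^L+1\big)^2}{k\,(2e^L+k-2)}.$$
*An optimal reference form is a multiple of $\sum_i\big(h_i-\frac1k\sum_jh_j\big)^2$.*

The optimal rule is therefore simple. Center the logits, perform an ordinary analysis of variance, and rescale the terms so that they sum to $\mathbb B_{\operatorname{LSE}}$. The rule does not depend on $L$, so it is optimal for every $L$ simultaneously. For two classes, its worst-case distortion is $\cosh^2(L/2)$.

### 3.5 Finite Ensembles

Draw $m_i$ independent copies of source $i$. Let $Z^{\mathrm{ens}}$ be the average of $Z$ over all combinations of these copies. This ensemble has the same noise and bias as (1). The next result extends the squared-error formula of Adlam and Pennington (2020) for its variance, as well as the Efron-Stein inequality.

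**Corollary 3.8.** *In the setting of Theorem 3.4(i), there is $s\in[1/\kappa,1]$ such that, for all $m_1,\dots,m_n$,*
$$s\sum_{B\neq\emptyset}\frac{W_B}{\prod_{i\in B}m_i}\le\mathbb B_\phi[Z^{\mathrm{ens}}]\le\kappa s\sum_{B\neq\emptyset}\frac{W_B}{\prod_{i\in B}m_i}.$$
*Moreover, $\mathbb B_\phi[Z]\le\kappa\sum_{i=1}^n\big(v([n])-v([n]\setminus\{i\})\big)$.*

## 4 EXAMPLES

We give one example with negative interactions and one non-quadratic score whose condition number is finite on the entire simplex.

### 4.1 Two Sources in Binary Classification

Let $X_1,X_2$ be fair signs, and let the logit difference be $\theta=L(X_1+X_2)/2$. Up to an affine function, $\phi$ equals $\ln\cosh(\theta/2)$. With $c=\cosh(L/4)$,
$$v(\{1\})=v(\{2\})=\ln c,\qquad v(\{1,2\})=\tfrac12\ln(2c^2-1).$$
The inclusion-exclusion interaction is $\frac12\ln\big((2c^2-1)/c^4\big)$, which is negative for every $L>0$.

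Nonnegative terms satisfy $w(\{2\})\le w(\{1,2\})-w(\{1\})$. Hence (3) forces
$$D\ge\frac{v(\{2\})}{v(\{1,2\})-v(\{1\})}\ge2\log_2c.$$
Without a bound on the logits, two sources already rule out a uniform guarantee.

### 4.2 The Spherical Score

Let $S(p)=p/\|p\|_2$, and let $\mathcal Q=\mathcal P$ be the closed simplex with $k\ge2$ classes. Every convex combination of scores becomes a nonnegative unit vector after adding a constant. So $K$ consists of the vectors $\theta+m\mathbf 1$, where $\theta$ is the projection of a nonnegative unit vector onto $\mathbf 1^\perp$. On this set,
$$\phi(\theta+m\mathbf 1)=m-\sqrt{(1-\|\theta\|^2)/k},\qquad 0\le\|\theta\|^2\le1-1/k.$$
The Hessian in $\theta$ has radial eigenvalue $k^{-1/2}(1-\|\theta\|^2)^{-3/2}$ and tangential eigenvalues $k^{-1/2}(1-\|\theta\|^2)^{-1/2}$. All of them lie in $[k^{-1/2},k]$. The Hessian is $k^{-1/2}I$ at the uniform distribution and has eigenvalue $k$ at a point mass. By (7) in Appendix B.1, the optimal distortion is $k^{3/2}$.

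### 4.3 Limitations and Future Work

Theorem 3.4 concerns the worst case over a model class. An individual prediction may have much smaller distortion, and we have not measured it for trained networks. The lower bound uses many sources, so the optimal constant for a fixed $n$ remains open. Independence of the sources is essential. For predictions that are not admissible, our guarantee requires the convergence condition of Remark 3.5.

## 5 CONCLUSION

We refined the variance term in the decomposition for proper scores into nonnegative contributions of sources and their interactions. The condition number of the conjugate entropy is exactly the best factor within which such contributions can describe all ensembling gains. For classification, an analysis of variance of the centered logits attains it.

## A OVERVIEW

Appendix B.1 collects facts about reference forms and proves an auxiliary criterion for their existence. Appendix B.2 contains the main argument, the proof of Lemma 3.3. Appendix B.3 proves Theorem 3.4 and the statements on ensembles. Appendices B.4 and B.5 treat the special cases.

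## B MISSING PROOFS

### B.1 Preliminaries

**Convexity.** As a supremum of affine functions, $\phi$ is convex and lower semicontinuous on every finite-dimensional subspace. It is therefore continuous on each closed segment in $K$. Consequently, for any $z_0\in K$, condition (4) is equivalent to convexity on $K$ of both
$$\phi-q(\cdot-z_0)\qquad\text{and}\qquad Dq(\cdot-z_0)-\phi.\tag{6}$$

**Compactness.** The set $K-K$ is convex and symmetric. Hence for each $h\in V$ there are $z$ and $t>0$ with $z\pm th\in K$, and (4) gives $0\le q(h)\le J(z,th)/(2t^2)$. A pointwise bounded net of positive semidefinite forms converges along an ultrafilter containing its tails. By polarization, the limit is again such a form. This shows that a finite $\kappa$ is attained.

The same argument applies to the directed set of finite subsets $F\subset K$. To construct a $D$-reference form, it thus suffices to find, for each $F$, a form on $\operatorname{span}(F-F)$ satisfying (4) on $\operatorname{co}F$.

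**Hessians.** A reference form vanishes on constants, and so descends to $V/\mathbb R$. Suppose that $V$ is finite-dimensional and that $\phi|_K$ extends to a $C^2$ function near $K$ in its affine hull. Then
$$\kappa=\inf\{D\ge1:\text{ some }M\succeq0\text{ satisfies }M\preceq\nabla^2\phi\preceq DM\text{ on }K\}.\tag{7}$$
One direction follows by letting $h\to0$ in (4) at relative interior points and using continuity. The other follows from
$$J(z,h)=\int_{-1}^1(1-|t|)\,\nabla^2\phi(z+th)[h,h]\,dt.\tag{8}$$

**A criterion on the discrete cube.** For $g\colon\{\pm1\}^N\to\mathbb R^d$, write $g(\varepsilon)=\sum_T\hat g(T)\prod_{i\in T}\varepsilon_i$ for the Walsh expansion. Expectations on the cube are uniform.

The next lemma belongs to the theory of Hilbert space factorization (Lindenstrauss and Pełczyński, 1968; Kwapień, 1972; see Hinrichs, 2001, for the operator setting). We use it only as a tool, and include a proof because we need the exact constant.

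**Lemma B.1.** *Let $\Phi,\Psi\colon\mathbb R^d\to[0,\infty)$ be continuous, with $\Phi(th)=t^2\Phi(h)$ and $\Psi(th)=t^2\Psi(h)$ for all real $t$. Suppose that $\sum_T\Phi(\hat g(T))\le\mathbb E\Psi(g)$ for all $N$ and $g$. Then some quadratic form $q$ satisfies $\Phi\le q\le\Psi$.*

*Proof.* We work with finitely supported signed measures on the set of lines through the origin. Let $[a]$ be the mass $|a|^2$ at the line $\mathbb Ra$, with $[0]=0$. Then $[ta]=t^2[a]$. The maps $\Phi$, $\Psi$, and $a\mapsto aa^\top$ extend linearly to these measures. We call the last extension the second moment.

Put $\mu(g)=\mathbb E\big([g]\big)$ and $\nu(g)=\sum_T[\hat g(T)]$. For a nonnegative measure $\nu$, let
$$\mathcal R(\nu)=\{\mu(g):\nu(g)=\nu\},$$
where the cube may have any dimension. By assumption, $\Phi(\nu)\le\Psi(\mu)$ for all $\mu\in\mathcal R(\nu)$.

*Step 1: $\mathcal R(\nu)$ is convex and contains $\nu$.* Given functions $g_j$, take new signs $\sigma_j$. Take scalar functions $\alpha_j$ of further new signs, with disjoint supports and $\mathbb E\alpha_j^2=1$. The summands of $g=\sum_j\sigma_j\alpha_jg_j$ have disjoint supports and disjoint Walsh spectra. By Parseval's identity,
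$$\mu(g)=\sum_j\mu(g_j),\qquad\nu(g)=\sum_j\nu(g_j).$$
Constant functions $g_j$ give $\nu\in\mathcal R(\nu)$. The pair $\sqrt t\,g_1,\sqrt{1-t}\,g_2$ gives convexity.

*Step 2: a parallelogram move.* Put $\Pi(a,b)=[a+b]+[a-b]-2[a]-2[b]$. Suppose that $a,b$ are linearly independent, that $\mu=\mu(g)$ with $\nu(g)=\nu$, and that $\mu\ge\lambda([a]+[b])$ for some $\lambda>0$. We claim that
$$\mu+t\,\Pi(a,b)\in\mathcal R(\nu)\qquad\text{for }0\le t\le\lambda/4.\tag{9}$$
Define scalar functions by $g\,1_{\{g\in\mathbb Ra\}}=\alpha a$ and $g\,1_{\{g\in\mathbb Rb\}}=\beta b$. Both $m_a=\mathbb E\alpha^2$ and $m_b=\mathbb E\beta^2$ are at least $\lambda$. On two copies of the cube and two new signs, set
$$\tilde g=\frac{\sigma\,g(\varepsilon)\beta(\varepsilon')+\sigma'\,\alpha(\varepsilon)g(\varepsilon')}{\sqrt{m_a+m_b}}.$$
The summands have disjoint spectra, so $\nu(\tilde g)=\nu$. Where $\alpha(\varepsilon)\beta(\varepsilon')\ne0$, the numerator is $\alpha(\varepsilon)\beta(\varepsilon')(\sigma a+\sigma'b)$. Elsewhere, at most one summand is nonzero. Therefore
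$$(m_a+m_b)\,\mu(\tilde g)=m_b(\mu-m_a[a])+m_a(\mu-m_b[b])+\tfrac12m_am_b\big([a+b]+[a-b]\big).$$
That is, $\mu(\tilde g)=\mu+\frac{m_am_b}{2(m_a+m_b)}\Pi(a,b)$. The coefficient is at least $\lambda/4$, so convexity gives (9).

*Step 3: equal second moments.* Let $\mu\neq\nu$ be nonnegative combinations of the measures $[a]$, $a\in\mathbb Z^d$, with equal second moments.

A linear functional that annihilates all $\Pi(a,b)$ with $a,b\in\mathbb Z^d$ defines a function on $\mathbb Z^d$ obeying the parallelogram law. Its polarization is biadditive (Jordan and von Neumann, 1935), so the function is a quadratic form. The functional therefore annihilates $\mu-\nu$. It follows that $\mu-\nu$ is a finite sum $\sum_jc_j\Pi(a_j,b_j)$. We may assume $c_j>0$, since $\Pi(a+b,a-b)=-2\Pi(a,b)$. Linearly dependent pairs contribute zero and are dropped.

Fix $\lambda>0$. Put $\pi=\sum_j([a_j]+[b_j])$, $c=\sum_jc_j$, and
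$$\mu_t=(1-t)\nu+t\mu+\lambda\pi,\qquad0\le t\le1.$$
Suppose that $\mu_t\in\mathcal R(\mu_0)$. Apply (9) to each pair and average with weights $c_j/c$. This gives $\mu_{t'}\in\mathcal R(\mu_0)$ for $t\le t'\le\min\{1,t+\lambda/(4c)\}$. Starting from $t=0$, we reach $t=1$ in finitely many steps. Hence $\Phi(\nu+\lambda\pi)\le\Psi(\mu+\lambda\pi)$. Letting $\lambda\to0$ gives $\Phi(\nu)\le\Psi(\mu)$. By Step 1, this also holds for $\mu=\nu$.

*Step 4: separation.* By Farkas' lemma, Step 3 implies that for each $l$ the finite system
$$\Phi(a)\le a^\top Ma\le\Psi(a)\qquad(a\in\mathbb Z^d,\ |a|\le l)$$
has a symmetric solution $M$. For $l\ge2$, the solution sets are compact and nested, so they have a common element. Homogeneity and continuity extend the inequalities to $\mathbb R^d$. ∎

### B.2 Proof of Lemma 3.3

Throughout this proof, all sources are independent and take finitely many values. For a finite index set $I$, let $\mathcal D$ be the set of functions $u\colon2^I\to\mathbb R$ for which there are $\beta_B\ge0$, $B\subseteq I$, with
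$$b(A)\le u(A)\le Db(A)\quad\text{for all }A\subseteq I,\qquad b(A)=\sum_{B\subseteq A}\beta_B.\tag{10}$$
Here $B=\emptyset$ is allowed. The set $\mathcal D$ is a projection of a polyhedral cone, so it is a closed convex cone.

**Step 1: second differences are gains.** Let $Z,H$ be any functions of sources $(X_i)_{i\in I}$ with $Z\pm H\in K$. We claim that
$$A\mapsto\mathbb EJ(Z_A,H_A)\quad\text{belongs to }\mathcal D.\tag{11}$$
Add a fair sign $X_0$. Each of the finitely many values of $Z+X_0H$ is a constant plus a convex combination of scores from $\mathcal Q$. Add a source $X_*$ that draws, for each value, one of the corresponding distributions with the given convex weights. Let $\hat f$ output the draw for the realized value.

This is a finite prediction, and $\mathbb E[S(\hat f)\mid X_0,X_I]$ differs from $Z+X_0H$ by a random constant. Random constants cancel in gains. Thus, for $A\subseteq I$,
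$$v(A\cup\{0\})-v(A)=\tfrac12\mathbb EJ(Z_A,H_A).$$
Now (3) yields (10) with $\beta_B=2sW_{B\cup\{0\}}$.

**Step 2: smoothing.** Fix a finite set $F\subset K$ with at least two points. Put $C=\operatorname{co}F$ and $V_F=\operatorname{span}(F-F)$. Let $U$ have a smooth density with compact support in the relative interior of $C$. For $0<\delta<1$, define
$$\phi_\delta(z)=\mathbb E\phi\big((1-\delta)z+\delta U\big).$$
This function is smooth and convex on a neighborhood of $C$ in its affine hull. It converges to $\phi$ pointwise on $C$ as $\delta\to0$: convexity bounds the upper limit, and lower semicontinuity bounds the lower limit.

Write $M_z(h)=\nabla^2\phi_\delta(z)[h,h]$. Let $Z$ take values in $C$ and $H$ in $V_F$. For small $t>0$, we can apply (11) to $(1-\delta)Z+\delta U$ and $(1-\delta)tH$, for every fixed value of $U$. Average over $U$, divide by $t^2$, and let $t\to0$. Since $\mathcal D$ is a closed convex cone,
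$$A\mapsto\mathbb EM_{Z_A}(H_A)\quad\text{belongs to }\mathcal D.\tag{12}$$

Define $\Phi(h)=\max_{z\in C}M_z(h)$ and $\Psi(h)=\min_{z\in C}M_z(h)$. Steps 3 to 5 prove that
$$\sum_T\Phi(\hat g(T))\le D\,\mathbb E\Psi(g)\qquad\text{for all }g\colon\{\pm1\}^N\to V_F.\tag{13}$$
We add sources so that the fraction of them an ensemble keeps determines where the Hessian in (12) is evaluated.

**Step 3: construction.** Replace $g$ by
$$g(\varepsilon_1\varepsilon_1',\dots,\varepsilon_N\varepsilon_N')\prod_i\varepsilon_i'=\sum_T\hat g(T)\prod_{i\in T}\varepsilon_i\prod_{i\notin T}\varepsilon_i'.$$
This changes neither side of (13). After relabeling, we may therefore assume that all sets in $\mathcal T=\{T:\hat g(T)\ne0\}$ have the same size. Write $g_T=\mathbb E[g\mid\varepsilon_T]$. For $T\in\mathcal T$, we have $g_T=\pm\hat g(T)$, and $g_{T'}=0$ for every proper subset $T'$ of $T$.

Choose $x_T\in C$ attaining $\Phi(\hat g(T))$, and $y(\varepsilon)\in C$ attaining $\Psi(g(\varepsilon))$. Fix $0<\eta<1/2$ and distinct numbers $\theta_T\in(\frac12-\eta,\frac12+\eta)$ for $T\in\mathcal T$. Put $p_T=4^{-\theta_T}$. Piecewise linear interpolation gives a map $\zeta\colon[0,\infty)\times\{\pm1\}^N\to C$, Lipschitz in its first argument, with
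$$\zeta(\sqrt{p_T},\varepsilon)=x_T,\qquad\zeta(\tfrac12,\varepsilon)=\zeta(1,\varepsilon)=y(\varepsilon).$$

For integers $r\ge2$ and $m\ge1$, add sources $\xi_1,\dots,\xi_m$, each uniform on the $(r+1)$-th roots of unity. Put $\Gamma_R=m^{-1/2}\sum_{i\in R}\xi_i$ for $R\subseteq[m]$, and $\Gamma=\Gamma_{[m]}$. Since $\mathbb E\xi_i^j=0$ for $1\le j\le r$,
$$\mathbb E[\Gamma^r\mid\xi_R]=(\Gamma_R)^r.$$

Set $Z=\zeta(|\Gamma|/\sqrt r,\varepsilon)$. Apply (12) with $H=\operatorname{Re}(\Gamma^r)g$ and with $H=\operatorname{Im}(\Gamma^r)g$, and add the results. We find that
$$u(T,R)=\mathbb E\big[|\Gamma_R|^{2r}M_{Z_{T,R}}(g_T)\big],\qquad T\subseteq[N],\ R\subseteq[m],$$
belongs to $\mathcal D$, where $Z_{T,R}=\mathbb E[Z\mid\varepsilon_T,\xi_R]$. Let $\beta_{T,R}$ be its coefficients in (10).

**Step 4: a consequence of nonnegativity.** Let $R_p$ contain each element of $[m]$ independently with probability $p\in(0,1]$. Put
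$$\bar u(T,p)=\frac{\mathbb Eu(T,R_p)}{r!\,p^r},\qquad\bar b(T,p)=\frac1{r!}\sum_{T'\subseteq T}\sum_{R\subseteq[m]}\beta_{T',R}\,p^{|R|-r}.$$
Averaging (10) gives $\bar b\le\bar u\le D\bar b$.

If $T'$ is a proper subset of some $T\in\mathcal T$, then $u(T',[m])=0$. This forces $\beta_{T',R}=0$ for all $R$. Hence
$$\sum_{T\in\mathcal T}\bar b(T,p)\le\bar b([N],p).$$
For every integer $j$, the weighted arithmetic-geometric mean inequality gives
$$p_T^{\,j}\le\theta_T4^{-j}+1-\theta_T\le(\tfrac12+\eta)(4^{-j}+1).$$
Apply this to each term of $\bar b(T,p_T)$ and sum over $T\in\mathcal T$. We obtain
$$\sum_{T\in\mathcal T}\bar u(T,p_T)\le D\,(\tfrac12+\eta)\big(\bar u([N],\tfrac14)+\bar u([N],1)\big).\tag{14}$$

**Step 5: passing to the limit.** For any $T\subseteq[N]$, define
$$\zeta_T(t,\varepsilon)=\mathbb E[\zeta(t,\varepsilon)\mid\varepsilon_T],\qquad\gamma_T(t)=\mathbb EM_{\zeta_T(t,\varepsilon)}(g_T).$$
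The function $\gamma_T$ is bounded and continuous, and it does not depend on $r$ or $m$.

The variable $\Gamma-\Gamma_R$ is independent of $(\varepsilon,\xi_R)$, and $\mathbb E|\Gamma-\Gamma_R|\le1$. Therefore $Z_{T,R}$ is uniformly within $O(r^{-1/2})$ of $\zeta_T(|\Gamma_R|/\sqrt r,\varepsilon)$. The Hessian of $\phi_\delta$ is Lipschitz on $C$, so
$$\bar u(T,p)=\frac1{r!\,p^r}\,\mathbb E\Big[|\Gamma_{R_p}|^{2r}\Big(\gamma_T\big(|\Gamma_{R_p}|/\sqrt r\big)+O(r^{-1/2})\Big)\Big].$$
The implied constant is independent of $r$ and $m$.

Fix $r$ and let $m\to\infty$. The variable $\Gamma_{R_p}$ is a normalized sum of bounded i.i.d. terms, and $\mathbb E\xi_i=\mathbb E\xi_i^2=0$. It therefore converges in distribution, and with all moments, to $\sqrt p\,\mathcal N$, where $\mathcal N$ is a standard complex Gaussian.

The variable $|\mathcal N|^2$ is exponential with mean one. Weighting its law by $|\mathcal N|^{2r}/r!$ gives the law of a Gamma$(r+1,1)$ variable $\tau_r$. Thus
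$$\limsup_{m\to\infty}\Big|\bar u(T,p)-\mathbb E\gamma_T\big(\sqrt{p\tau_r/r}\big)\Big|=O(r^{-1/2}).$$
As $r\to\infty$, we have $\tau_r/r\to1$ in probability, so the expectation tends to $\gamma_T(\sqrt p)$. By construction,
$$\gamma_T(\sqrt{p_T})=\Phi(\hat g(T))\quad(T\in\mathcal T),\qquad\gamma_{[N]}(\tfrac12)=\gamma_{[N]}(1)=\mathbb E\Psi(g).$$
Letting $m\to\infty$ and then $r\to\infty$ in (14) gives (13) with $D(1+2\eta)$ in place of $D$. Since $\eta$ is arbitrary, (13) follows.

**Step 6: the reference form.** Apply Lemma B.1 to $\Phi/D$ and $\Psi$. It gives a positive semidefinite form $q_\delta$ on $V_F$ with
$$2q_\delta\le M_z\le2Dq_\delta\qquad\text{for all }z\in C.$$
By (8), condition (4) holds for $\phi_\delta$ and $q_\delta$ on $C$. The forms $q_\delta$ remain bounded as $\delta\to0$, because $\phi_\delta\to\phi$ on $C$. A subsequential limit satisfies (4) for $\phi$ on $C$. Since $F$ was arbitrary, the compactness argument in Appendix B.1 yields a $D$-reference form. ∎

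### B.3 Proofs of Theorem 3.4, Remark 3.5, and Corollary 3.8

*Proof of Theorem 3.4.* Part (ii) is the contrapositive of Lemma 3.3.

For (i), work in a finite-dimensional subspace containing $Z$. The mean of an integrable random vector in a finite-dimensional convex set belongs to that set. Hence $Z_A\in\operatorname{co}S(\mathcal Q)$ almost surely. The bounds $Z_A\cdot Q-G(Q)\le\phi(Z_A)\le0$ show that $\phi(Z_A)$ is integrable.

Take $z_0=\bar z$ and $D=\kappa$ in (6). The first function there has an affine minorant on the part of $K$ in our subspace, so $\mathbb Eq(Z-\bar z)<\infty$. Put $b(A)=\mathbb Eq(Z_A-\bar z)$. Conditional Jensen's inequality, applied to both functions in (6), gives
$$b(A')-b(A)\le v(A')-v(A)\le\kappa\big(b(A')-b(A)\big)\qquad(A\subseteq A').\tag{15}$$
If $b([n])=0$, then $v$ and all terms (5) vanish, and we take $s=1$. Otherwise put $s=b([n])/v([n])\in[1/\kappa,1]$. By (2), we have $b=sw$. Thus $\sum_BW_B=v([n])$, and (15) is (3).

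Finally, the error equals $-\bar z\cdot Q$ and $v([n])=-\phi(\bar z)$. Substituting the formula for the bias gives the stated identity. ∎

*Proof of Remark 3.5.* Consider the set functions $v$ with $v(\emptyset)=0$ that satisfy (15) for some $b(A)=\sum_{\emptyset\ne B\subseteq A}\beta_B$ with $\beta_B\ge0$. They form a polyhedral cone.

Draw $N$ copies of every source, and replace each source by a uniform choice among its copies. Conditionally on the copies, this is a finite prediction. Its variance function lies in the cone by (15). Averaging over the copies shows that $A\mapsto\mathbb E\phi(Z_A^{(N)})-\mathbb E\phi(Z_\emptyset^{(N)})$ lies in the cone. So does its limit $v$. Normalizing the $\beta_B$ as above finishes the proof. ∎

*Proof of Corollary 3.8.* The variable $Z^{\mathrm{ens}}-\bar z$ is the sum, over nonempty $B$, of averages of $\prod_{i\in B}m_i$ copies of $Z^B$. Any two distinct summands are orthogonal, because one of them is centered in a source copy on which the other does not depend. Hence
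$$\mathbb Eq(Z^{\mathrm{ens}}-\bar z)=s\sum_{B\ne\emptyset}\frac{W_B}{\prod_{i\in B}m_i}.$$
Jensen's inequality for the functions in (6) gives the first claim. The second follows from (15) and the bound $b([n])\le\sum_i\big(b([n])-b([n]\setminus\{i\})\big)$, which is a consequence of (2). ∎

### B.4 Proof of Proposition 3.6

Write $p_\theta=\rho\exp(\langle\theta,\mathbf t\rangle-\Lambda(\theta))$, with base density $\rho$ and sufficient statistic $\mathbf t$. The elements of $K$ are $z=\ln\rho+\langle\theta,\mathbf t\rangle+c$ with $\theta\in\Theta_0$ and $c\in\mathbb R$. This representation is unique by minimality. For $P\in\mathcal P$,
$$z\cdot P-G(P)=\Lambda(\theta)+c-\operatorname{KL}(P\,\|\,p_\theta).$$
The maximum is attained at $P=p_\theta$, so $\phi(z)=\Lambda(\theta)+c$. Now apply (7). ∎

### B.5 Proof of Corollary 3.7

Put $a=e^L$. The Hessian of $\operatorname{LSE}$ at a logit with softmax $p$ is $\operatorname{diag}(p)-pp^\top$. The model class is invariant under permutations of the classes. By averaging over permutations, we may take $M$ in (7) to be a multiple of the identity on $\mathbf 1^\perp$. Thus $\kappa=\lambda_+/\lambda_-$, where $\lambda_\pm$ are the extreme eigenvalues on $\mathbf 1^\perp$ over all $p\in\mathcal Q$.

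*The smallest eigenvalue.* The Hessian form $\operatorname{Var}_p(h)$ is concave in $p$. Every $p\in\mathcal Q$ is a convex combination of normalized vertices of $[1,a]^k$. The uniform vertex can be omitted, since it is an average of others.

Consider a vertex with $j$ entries equal to $a$, where $1\le j\le k-1$, and put $N_j=ja+k-j$. Its eigenvalues on $\mathbf 1^\perp$ are
$$\frac{ka}{N_j^2},\qquad\frac a{N_j}\ \ (\text{if }j\ge2),\qquad\frac1{N_j}\ \ (\text{if }j\le k-2).$$
The numbers $N_j\ge k$ increase with $j$, and $N_{k-1}^2-kaN_{k-2}=(a-1)^2\ge0$. Therefore
$$\lambda_-=\frac{ka}{((k-1)a+1)^2}.$$

*The largest eigenvalue.* Order $p_1\ge\dots\ge p_k$. Let $\lambda>0$ be an eigenvalue with eigenvector $h\perp\mathbf 1$. We show that
$$1/\lambda\ge2+(k-2)/a.\tag{16}$$
If $\lambda\le p_2$, this follows from $\sum_ip_i=1$ and $p_i\ge p_1/a$.

Suppose that $\lambda>p_2$. The eigenvalue equation is $(p_i-\lambda)h_i=p_i\langle p,h\rangle$. If $\langle p,h\rangle=0$, then $h_i=0$ for $i\ge2$, and so $h=0$. Hence $\langle p,h\rangle\ne0$ and $\lambda\ne p_1$. With $x_i=p_i/\lambda$, the condition $\sum_ih_i=0$ becomes
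$$\frac{x_1}{x_1-1}=\sum_{i\ge2}\frac{x_i}{1-x_i}.$$
In particular, $x_1=1+s$ with $s>0$. Put $t=1-x_2>0$ and $r=\sum_{i\ge3}x_i\ge(1+s)(k-2)/a$. Since $1-x_i\ge t$ for $i\ge2$, the equation gives $1+1/s\le(1-t+r)/t$. Hence $t\le s(1+r)/(1+s)$, and
$$\frac1\lambda=\sum_ix_i=2+s-t+r\ge2+\frac{s^2+r}{1+s}\ge2+\frac{k-2}{a}.$$
This proves (16). Equality holds for $p\propto(a,a,1,\dots,1)$ and $h=e_1-e_2$. Thus $\lambda_+=a/(2a+k-2)$, and $\lambda_+/\lambda_-$ is the stated value. ∎
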